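# Distances Cannot Tell Whether Class Weighting Helps: Limits of Peak Indicators for CART Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Class weighting can change the PR AUC of a depth-limited tree, and Sakho, Malherbe and Scornet (2026) propose a nearest-neighbor peak indicator to foresee when it helps. We determine what such a diagnostic can guarantee. In the limit, the histogram of the indicator carries the same information as the law of the conditional class probability. We prove that this law imposes only the trivial constraint on a tree. For every such law and every finite set of weights, some univariate problem gives each weight a prescribed PR AUC between chance and the Bayes value, over an exponentially wide range of depths. The obstruction extends to other indicators. In dimension one, a nearest-neighbor rule does no better than a coin toss in the worst case unless its neighborhoods cover half of a class, and one half is sharp. From dimension two on, even the full labeled distance matrix does not suffice.

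## 1 INTRODUCTION

Tree-based classifiers are a standard tool for tabular data, and weighting the minority class is a standard response to imbalance. Weighting applies an increasing map to the regression function, so it leaves the Bayes ranking unchanged. It can improve a ranking metric only by changing the fitted model.

Sakho, Malherbe and Scornet (2026) study this effect for CART trees of limited depth. For an increasing univariate regression function, they show that weighted and unweighted trees have their operating points on one Precision-Recall (PR) curve. In simulations with an isolated peak, they find that weighting helps. They then propose a diagnostic. For each positive observation, let $D^+$ and $D^-$ be the mean distances to its $B$ nearest positive and negative neighbors, and set
$$\tilde C=\frac{D^--D^+}{D^-+D^+}.$$
A histogram of $\tilde C$ with much mass near $1$ is read as a sign that weighting will pay off. This reading is supported by experiments.

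We ask whether it can be turned into a guarantee, possibly with larger neighborhoods or a better use of the distances. Our contributions are as follows.

- We compute the limit of the histogram. Given the prevalence, it is equivalent to the law of $\mathbb P(Y=1\mid X)$ (Theorem 4.1).
- We give two problems with the same limit histogram on which balanced weights change the PR AUC of a depth-two tree by nearly $+1$ and nearly $-1$ (Proposition 4.2).
- For **every** limit histogram, we show that the response of PR AUC to the weight is arbitrary within its trivial range (Theorem 5.1).
- We prove that no other indicator built on neighborhoods or distances can predict the sign of the effect, up to a sharp threshold on the neighborhood size (Theorem 6.2).

## 2 RELATED WORK

Distance-based descriptions of a classification problem include silhouettes (Rousseeuw, 1987) and many data complexity measures (Ho and Basu, 2002; Lorena et al., 2019). For imbalanced data, Napierala and Stefanowski (2016) sort minority examples by the labels of their neighbors, and Lu et al. (2020) use neighbors to estimate the harm done by imbalance. We know of no earlier theorem on whether such statistics can predict the effect of weighting on the ranking produced by a tree.

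Limits of nearest-neighbor statistics are classical (Cover and Hart, 1967; Henze, 1988; Penrose and Yukich, 2003), and Theorem 4.1 follows their method. Using rotation invariance to prove a lower bound is an idea of Ng (2004). Grinsztajn et al. (2022) stress that trees lack this invariance.

Drummond and Holte (2000) and Zimmermann (2019) describe how class weights move a single split. Our construction amplifies such a move through the preference of CART for splits near the end of a node (Breiman et al., 1984; Ishwaran, 2015; Xu et al., 2026). Lemma A.3 adapts the oracle inequality of Klusowski and Tian (2024) to weighted splits.

## 3 WEIGHTED TREES

### 3.1 Framework

Let $X\in\mathbb R^d$ have a density and let $Y\in\{0,1\}$. Write $\mu(x)=\mathbb P(Y=1\mid X=x)$ and $p=\mathbb P(Y=1)\in(0,1)$.

**Definition 3.1.** The *profile* of $(X,Y)$ is the law $\nu$ of $\mu(X)$.

Positive observations receive a weight $w>0$. The unweighted tree has $w=1$, and the target prevalence $p^\star$ corresponds to $w=p^\star(1-p)/(p(1-p^\star))$. A node with positive mass $P$ and negative mass $N$ has Gini impurity
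$$\varphi(P,N)=\frac{wPN}{wP+N},\qquad \varphi(0,0)=0.$$
CART splits each node along one coordinate so as to minimize the total impurity of the two children. We allow an empty child, which is optimal only when no split has positive gain. All results hold for every way of breaking ties.

The weighted leaf frequency is an increasing function of $P/(P+N)$. We may therefore take $\hat m=P/(P+N)$ as the score for every weight.

### 3.2 PR AUC and Its Trivial Range

Rank a test point by decreasing score, breaking ties at random (Davis and Goadrich, 2006). Let $U\in[0,1]$ be its uniformly distributed rank and let $\rho(u)=\mathbb P(Y=1\mid U=u)$. The area under the PR curve is
$$\Phi(\rho)=\frac1{\int_0^1\rho}\int_0^1\rho(u)\Big(\frac1u\int_0^u\rho\Big)\,du .$$
We write $\mathrm{AUC}_k(w)$ for this area when the tree has depth $k$ and is trained on the population. For a tree trained on $n$ independent observations we write $\mathrm{AUC}_{k,n}(w)$. Evaluation always uses the unweighted population.

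Let $A(\nu)=\Phi(q)$, where $q$ is the nonincreasing quantile function of $\nu$. This is the Bayes PR AUC. For a population tree, the area equals $A$ evaluated at the law of $\hat m(X)$. Its precision is at least $p$, and by the Neyman–Pearson lemma it is at most the Bayes precision at the same recall. Hence
$$p\le \mathrm{AUC}_k(w)\le A(\nu).\tag{1}$$

## 4 PEAK INDICATOR

### 4.1 Limit of the Histogram

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. Let $H,H'$ be independent copies of $\sum_{i\le B}\Gamma_i^{1/d}$, independent of $(X,Y)$.

**Theorem 4.1.** *Let $B$ be fixed and $\xi=\log(H/H')$, or let $B\to\infty$ with $B/n\to0$ and $\xi=0$. The empirical distribution of $\tilde C$ over the positives converges weakly, in probability, to the law given $Y=1$ of*
$$\tanh\Big(\frac1{2d}\log\frac{\mu(X)}{1-\mu(X)}+\frac\xi2\Big).$$
*Given $p$, $d$ and the law of $\xi$, this limit and the profile determine each other.*

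Appendix B contains the proof. The histogram records the values that $\mu$ takes and how often it takes them. It does not record where they occur.

### 4.2 An Example at Depth Two

Let $X$ be uniform on $[0,1]$. For small $t>0$, define
$$\mu_+=\mathbf 1_{[1/3,\,1/3+t^4]}+t^2\,\mathbf 1_{[0,\,t^3)},\qquad 
\mu_-=\mathbf 1_{[1/3,\,1/3+t^4]}+t^2\,\mathbf 1_{[1/3-t^3,\,1/3)} .$$
Each function has a pure peak and a faint plateau. Only the position of the plateau differs.

**Proposition 4.2.** *The two problems have the same profile. For $p^\star=1/2$, as $t\to0$, the gain $\mathrm{AUC}_2(w)-\mathrm{AUC}_2(1)$ tends to $+1$ under $\mu_+$ and to $-1$ under $\mu_-$.*

The proof is also in Appendix B. In both problems the limit histogram puts mass $1/(1+t)$ at $1$, which is almost the strongest signal the indicator can give.

## 5 ARBITRARY PROFILES

The example leaves open that other histograms are informative. Our main result excludes this.

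**Assumption 5.1.** The law $\nu$ on $[0,1]$ has mean $p$ and is not a point mass, $W\subset(0,\infty)$ is a nonempty finite set of weights, and $\varepsilon>0$.

**Theorem 5.1.** *Under Assumption 5.1, let $a:W\to[p,A(\nu)]$ be any function. There are $c,k_0>0$ with the following property. For each $k\ge k_0$, there is a problem with $X$ uniform on $[0,1]$ and profile exactly $\nu$ such that*
$$|\mathrm{AUC}_K(w)-a(w)|\le\varepsilon\qquad\text{for all }w\in W\text{ and all }k\le K\le e^{ck}.$$
*The same inequalities hold for $\mathrm{AUC}_{K,n}(w)$ with probability tending to one as $n\to\infty$.*

The proof occupies Appendices C and D. The construction has three parts:

- A *tent* at the left end makes each weight choose its own first split.
- A fast, small *wave* next to some of these splits keeps the corresponding trees cutting off tiny pieces.
- A self-similar *body* forces the other trees to make balanced splits, so they learn $\mu$ in logarithmic depth.

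Theorem 5.1 shows that, at large depths, (1) is the only restriction implied by the histogram. For any $w\ne1$, however close to $1$, the gain can approach both $A(\nu)-p$ and $-(A(\nu)-p)$.

It also limits extensions of the same-curve theorem of Sakho et al. Every profile is realized by a nondecreasing function, and also by a function with a nearly maximal gap between the two strategies. No condition on the profile can replace monotonicity, apart from $\mu$ being constant.

In this univariate model, the delay between two weights is at most exponential. The score of a depth-$k$ tree has total variation at most $2^k$. By Lemma A.3, any other weight reaches its squared error, up to $\varepsilon$, by depth $O(4^k/\varepsilon)$.

## 6 OTHER INDICATORS: GENERALIZATION

We now allow much richer diagnostics. Let $n_y$ be the number of observations in class $y$.

**Definition 6.1.** The *$(B_0,B_1)$-neighbor lists* record, for every observation $i$, its label, the indices $j$ of its $B_y$ nearest other observations in each class $y$, and the differences $X_j-X_i$. The sizes $B_y$ may depend on $(n_0,n_1)$.

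**Theorem 6.2.** *Under Assumption 5.1, partition $W$ into $W_1$ and $W_2$, and let $d\ge1$. There are $c,k_0>0$ such that, for each $k\ge k_0$, there are two laws $\mathcal P_1,\mathcal P_2$ on $\mathbb R^d\times\{0,1\}$ with profile $\nu$ and the following properties.*

*Under $\mathcal P_i$, for all $k\le K\le e^{ck}$,*
$$\mathrm{AUC}_K(w)\ge A(\nu)-\varepsilon\ \text{ if }w\in W_i,\qquad \mathrm{AUC}_K(w)\le p+\varepsilon\ \text{ if }w\in W\setminus W_i,$$
*and the same holds for $\mathrm{AUC}_{K,n}$ with probability tending to one. Moreover:*

1. *If $d=1$, fix $\gamma>0$ and let $B_y\le(1/2-\gamma)n_y$ for both classes. The laws of the neighbor lists under $\mathcal P_1$ and $\mathcal P_2$ are at total variation distance $o(1)$.*
2. *If $d\ge2$, then $\mathcal P_2$ is a rotation of $\mathcal P_1$, by an angle that can be taken arbitrarily small. The labeled matrix of Euclidean distances has the same law under both, for every $n$.*

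The proof is in Appendix D. Take $W_1=\{w\}$ and $W_2=\{1\}$, and consider any rule that uses these statistics to decide whether to weight. Under one of the two laws, with probability at least $1/2-o(1)$, it selects a tree near chance level and rejects a tree near the Bayes value.

The fraction one half in part 1 is sharp. Suppose that $B_y\ge n_y/2$ for one class. Each component of the neighbor graph of that class has more than $n_y/2$ vertices, so the graph is connected. Every other observation is linked to it. The lists then determine the sample up to translation, and a rule can fit both trees and compare them.

## 7 CONCLUSION

The peak indicator estimates the law of the conditional class probability, while the effect of weighting depends on how those probabilities are arranged along the axes. Larger neighborhoods do not recover this information before they cover half of a class. In higher dimension, distances do not recover it at all.

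These are worst-case results, and we have not optimized $k_0$. They are compatible with useful correlations on particular families of data sets. A guarantee would need either assumptions on the arrangement of $\mu$ or a diagnostic that reads the order of the observations along each feature.

# Supplementary Materials

## A Technical Lemmas

When $X$ is uniform on $[0,1]$, we describe $\mu$ by its *path* $S(x)=\int_0^x(\mu-p)$. Consider a node of length $\ell$ split at $x$. Let $\ell_L,\ell_R$ be the lengths of the children, $S_L,S_R$ the increments of $S$ over them, and $s_L,s_R$ the corresponding mean slopes. Let $F(x)$ be the deviation of $S$ from its chord over the node. The split decreases $\int(\mu-\hat m)^2$ by
$$G(x)=\frac{\ell_L\ell_R}{\ell}(s_L-s_R)^2=\frac{S_L^2}{\ell_L}+\frac{S_R^2}{\ell_R}-\frac{(S_L+S_R)^2}{\ell}=\frac{\ell\,F(x)^2}{\ell_L\ell_R}.\tag{2}$$

**Lemma A.1.** *Let $\lambda=(w-1)/(1-p+wp)$, which is strictly increasing in $w$. The tree with weight $w$ maximizes*
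$$G_w(x)=\frac{G(x)}{(1+\lambda s_L)(1+\lambda s_R)}.$$
*Its split satisfies $G(x)\ge c_w\max G$, where $c_w>0$ depends only on $w$.*

*Proof.* Put $I=wP+N$. Since $\varphi=wP-(wP)^2/I$, the impurity gain is
$$\frac{w^2(P_LN_R-P_RN_L)^2}{I_LI_R(I_L+I_R)}.$$
Here $P_LN_R-P_RN_L=\ell_L\ell_R(s_L-s_R)$ and $I_L=(1-p+wp)\ell_L(1+\lambda s_L)$, and likewise for $I_R$. So the gain is $G_w$ times a constant of the node. Each factor $1+\lambda s$ lies between $\min(w,1/w)$ and $\max(w,1/w)$. ∎

**Lemma A.2.** *In any dimension, suppose that the class masses of the left child move along a line segment as the threshold varies. On this segment the gain is strictly convex or identically zero. In particular, an optimal split with positive gain never lies strictly inside a linear piece of $S$.*

*Proof.* The gain is a constant plus the sum of $(wP)^2/I$ over the two children. This function is convex, and strictly convex on any segment not contained in a line through the origin. If both children move on such lines, both have the class ratio of the transferred mass, and the gain is zero. ∎

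**Lemma A.3.** *Let $X$ be uniform on $[0,1]$, and let $f$ have total variation at most $V$ on a node of length $\ell$. After $t$ further levels below this node,*
$$\frac1\ell\int\big[(\mu-\hat m)^2-(\mu-f)^2\big]\le\frac{V^2}{c_wt}.$$

*Proof.* Call the left side $e_t$. Let $E$ be the integral over one leaf, which has mean $m$ and length $\ell'$. Expanding the squares and integrating by parts gives
$$E\le2\int(\mu-m)f\le2V\max|F|.$$
By (2), $\max G\ge4\max F^2/\ell'\ge E_+^2/(V^2\ell')$. Lemma A.1 and the Cauchy–Schwarz inequality over the leaves yield $e_{t+1}\le e_t-c_w(e_t)_+^2/V^2$. Thus $1/e_t$ increases by at least $c_w/V^2$ per level as long as $e_t$ stays positive. ∎

For the next lemma, two laws are *$\tau$-close* if, for each class, their masses differ by at most $\tau$ on every axis-parallel box.

**Lemma A.4.** *Consider laws supported in a fixed cube. Let $\mathcal Q$ be one of them, with a density for $X$ and prevalence in $(0,1)$. For all $K,w,\varepsilon$ there is $\tau>0$ with the following property. If the training and test laws are $\tau$-close to $\mathcal Q$, then the PR AUC of any depth-$K$ tree is within $\varepsilon$ of that of some depth-$K$ population tree for $\mathcal Q$.*

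*Proof.* First, $\Phi$ is continuous in $L^1$ at every $\rho$ with positive integral. Indeed, if $\|\rho-\rho'\|_1=e$, the numerators differ by at most $e+\int_0^1\min(1,e/u)\,du$.

Now take a sequence of trees with $\tau\to0$. Along a subsequence, all split coordinates are constant and all thresholds converge. The function $\varphi$ is continuous on the closed quadrant, and the $\mathcal Q$-masses of a box are continuous in its endpoints. The optimality inequalities therefore pass to the limit, which is a population tree for $\mathcal Q$.

On each leaf with positive limiting mass, the training and test frequencies converge to the same value. Leaves with different limits are eventually ranked correctly. So $\rho$ converges in $L^1$ to the nonincreasing quantile function of the limiting score, and the areas converge. The lemma follows by contradiction. ∎

The continuity of $\Phi$ also shows that $A$ is uniformly continuous, in Wasserstein distance, on the compact set of laws on $[0,1]$ with mean $p$.

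## B Proofs for Section 4

*Proof of Theorem 4.1.* Put $f_1=\mu f_X$ and $f_0=(1-\mu)f_X$, and let $v_d$ be the volume of the unit ball. By Lebesgue's differentiation theorem, for almost every $x$,
$$\mathbb P(Y=y,\ \|X-x\|\le r)=v_dr^d\,(f_y(x)+o(1))\qquad(r\to0).$$
Place a positive observation at such a point $x$, with $f_1(x)>0$.

The values $nv_d\|X_i-x\|^d$ in the two classes converge to independent Poisson processes with rates $f_0(x)$ and $f_1(x)$. For fixed $B$, this gives
$$\log\frac{D^-}{D^+}\ \Longrightarrow\ \frac1d\log\frac{f_1(x)}{f_0(x)}+\xi,$$
with limit $+\infty$ if $f_0(x)=0$.

If $B\to\infty$ and $B/n\to0$, apply the law of large numbers to the counts in balls. For each $u\in(0,1]$, the $\lceil uB\rceil$-th distance in class $y$, multiplied by $(nv_d/B)^{1/d}$, tends in probability to $(u/f_y(x))^{1/d}$. Monotonicity in $u$ allows averaging, and the display holds with $\xi=0$. In both cases, $\tilde C=\tanh(\frac12\log(D^-/D^+))$.

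At two distinct points the convergence holds jointly with independent limits, since the relevant balls are eventually disjoint. Let $\psi$ be bounded and continuous. By dominated convergence, the mean of $n^{-1}\sum_iY_i\psi(\tilde C_i)$ tends to $p$ times the integral of $\psi$ under the announced law, and its variance tends to zero. Dividing by $n_1/n$ proves the convergence.

The limit depends only on the law of $\mu(X)$ given $Y=1$, which is $u\,\nu(du)/p$. Conversely, its atom at $1$ equals $\nu(\{1\})/p$. After applying $2\tanh^{-1}$, the remaining part is a convolution with the law of $\xi$. Since $\xi$ has exponential moments near zero, its characteristic function is analytic and has only isolated zeros. The other factor of the convolution is therefore determined. This gives $\nu$ on $(0,1]$, and hence $\nu$. ∎

*Proof of Proposition 4.2.* The profiles clearly agree, and $p=t^4+t^5$. By Lemma A.2, only the jumps of $\mu$ need be compared. If the peak is a leaf, precision equals $1$ up to recall $1/(1+t)$, so the area tends to $1$. If all leaf means tend to $0$, so does the area.

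The unweighted tree maximizes the sum of $P^2/\text{length}$ over the children. At the root, this sum is $(3+o(1))p^2$ at $1/3+t^4$, and $(3/2+o(1))p^2$ at the other jumps near $1/3$.

- Under $\mu_-$, the first split is thus at $1/3+t^4$. In the left child, the sum is at least $t^4$ at $1/3$ and is $O(t^5)$ at $1/3-t^3$. The peak becomes a leaf.
- Under $\mu_+$, the split at $t^3$ gives at least $t^7\gg p^2$ and comes first. After one more split, the peak still lies in a leaf of length at least $1/4$. All leaf means tend to $0$.

For balanced weights, normalize each class to mass one, so that the impurity is $PN/(P+N)$. At the root, the total impurity tends to $1/4$ at $1/3+t^4$, to $2/5$ at the other jumps near $1/3$, and to $1/2$ at $t^3$. The first split is at $1/3+t^4$ in both problems. In the left child, splitting at $1/3$ leaves impurity $(1+o(1))t$.

- Under $\mu_+$, the other candidate leaves $1/4+o(1)$, so the peak becomes a leaf.
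- Under $\mu_-$, the other candidate leaves $O(t^3)$ and is chosen. The only nonzero leaf mean is then $t$. ∎

## C The Main Construction

Let $q$ be the nonincreasing quantile function of $\nu$. Its means on $[0,1/2]$ and $[1/2,1]$ are $p+\delta$ and $p-\delta$, with $\delta>0$. A *$+$ block* is an interval on which $\mu$ is a horizontally rescaled copy of the first half of $q$. A *$-$ block* is defined with the second half. If blocks of the two signs have equal total length, then $\mu(X)$ has law $\nu$ on their union.

**Proposition C.1.** *Let $W=W_1\sqcup W_2$ and let $L>0$ be small enough. There are $c,C>0$ such that, for every small $\eta>0$, some regression function $\mu_\eta$ on $[0,1]$ has the following properties for uniform $X$.*

*(a) Its path satisfies $S(1/2)=S(1)=0$ and $|S|\le C\eta$, and is linear on $[0,L]$ and on $[1-L,1]$. Each half of $[0,1]$ contains a body of length $1/2-5L$, made of $+$ and $-$ blocks in equal amounts. Elsewhere, $\mu_\eta$ is a step function with values in $[p-\delta,p+\delta]$.*

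*(b) If $w\in W_2$ and $K\le c\eta^{-3/2}$, one leaf of the depth-$K$ tree contains $[2L,1]$.*

*(c) If $w\in W_1$ and $K\ge C\log(1/\eta)$, then $\int(\mu_\eta-\hat m)^2\le15L$.*

*If the two halves of $[0,1]$ are exchanged by translation, (b) and (c) hold with $W_1$ and $W_2$ exchanged.*

Throughout the proof, constants may depend on $\nu$, $W$ and $L$, but not on $\eta$.

### C.1 Definition of the path

**Tents.** Write $W=\{w_1<\dots<w_r\}$, with parameters $\lambda_1<\dots<\lambda_r$ from Lemma A.1, and set $\lambda_{r+1}=\lambda_r+1$. For $1\le j\le r+1$, put
$$z_j=1+\frac{j-1}r,\qquad x_j=Lz_j,\qquad\gamma_j=\frac{1-2x_j}{\sqrt{x_j(1-x_j)}}.$$
The $\gamma_j$ are strictly decreasing. Choose numbers $\beta_j$ so that the lines $\lambda\mapsto\beta_j+\lambda\gamma_j$ of indices $j$ and $j+1$ cross inside $(\lambda_j,\lambda_{j+1})$. At $\lambda_i$, line $i$ is then strictly the lowest.

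The first tent is the polygon through $(0,0)$, the points
$$\Big(x_j,\ \eta\sqrt{x_j(1-x_j)/(1+\eta\beta_j)}\Big),\qquad 1\le j\le r+1,$$
and $(3L,0)$. The second tent is its translate by $1/2$. Let $\bar S$ consist of the two tents and be zero elsewhere. It is $C\eta$-Lipschitz.

**Waves.** Choose $b\in[\eta^{3/2},2\eta^{3/2}]$ such that $L/(2r)$ is an even multiple of $b$. For each $w_i\in W_2$, subtract
$$\tfrac\delta2\,\mathrm{dist}(x-x_i,\,2b\mathbb Z)$$
from the first tent on the first half of $[x_i,x_{i+1}]$. Modify the second tent in the same way for each $w_i\in W_1$. For small $\eta$, all slopes lie in $[-\delta,\delta]$ and both tents stay nonnegative.

**Bodies.** Define words of signs by
$$\sigma_0=(+),\qquad\sigma_{j+1}=\sigma_j\,\sigma_j\,(-\sigma_j)\,\sigma_j\,\sigma_j .$$
Fill $[4L,1/2-L]$ with $2\cdot5^\kappa$ blocks of equal length $h$, following the word $\sigma_\kappa(-\sigma_\kappa)$. Do the same on its translate by $1/2$. Put $\alpha=\log3/\log5\in(1/2,1)$, and let $\kappa$ be the least integer with $h^{1-\alpha}\le\eta^2$. Then $\log(1/h)\le C\log(1/\eta)$.

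On the four remaining intervals, set $\mu_\eta=p$, so that $S=0$ there.

Call an aligned copy of $\pm\sigma_j$ a *group of level $j$*. It has length $5^jh$, and the increment of $S$ over it is $\pm3^j\delta h$. An interval in a body is a union of at most eight groups of each level that fits inside it, and at most two partial blocks. Summing a geometric series gives
$$|S(x)-S(y)|\le Ch^{1-\alpha}|x-y|^\alpha\qquad\text{for }x,y\in[3L,1/2],\tag{3}$$
and likewise in the second half. Since $\eta^2\le b$, we obtain
$$\|S-\bar S\|_\infty\le Cb=o(\eta).\tag{4}$$

This proves (a). Exchanging the halves gives the same construction with $W_1$ and $W_2$ exchanged, so only (b) and (c) remain.

### C.2 The weight $w_i$ first splits at $x_i$

At the root, Lemma A.1 gives
$$G_w(x)=\frac{S(x)}{x+\lambda S(x)}\cdot\frac{S(x)}{1-x-\lambda S(x)}.\tag{5}$$
At the vertices of the first tent,
$$\frac1{G_w(x_j)}=\frac{x_j(1-x_j)}{S(x_j)^2}+\lambda\frac{1-2x_j}{S(x_j)}-\lambda^2=\frac1{\eta^2}+\frac{\beta_j+\lambda\gamma_j}\eta+O(1).$$
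For $w=w_i$ and small $\eta$, the best vertex is therefore $x_i$, with value $(1+o(1))\eta^2$. By Lemma A.2, it is the unique best point of $[0,3L]$ for the path $\bar S$.

Both factors in (5) are increasing in $S(x)\ge0$. The waves lower the path and leave the vertices fixed, so $x_i$ remains the unique best point of $[0,3L]$.

On the second tent, $G_w\le(10L+o(1))\eta^2$. Outside the tents, $G_w=o(\eta^2)$. For small $L$, the first split is thus at $x_i$.

### C.3 Proof of (b)

Let $w_i\in W_2$. Consider a node $[u,1]$, where $u$ is a corner in the first half of the wave that starts at $x_i$. The right child of the root is such a node.

At the split $u+b$, we have $|s_L|\ge\delta/2-C\eta$ and $|s_R|\le C\eta$, so $G(u+b)\ge cb$. By Lemma A.1, the chosen split also satisfies $G\ge cb$, with a smaller constant.

At any split $u+t$, (4) gives $|S_L|\le C(b+\eta t)$. Also $S_R^2/\ell_R\le C\eta^2$, because $|S|\le C\eta$ and $S$ vanishes on $[1-L,1]$. By (2),
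$$G(u+t)\le C(b^2/t+\eta^2).$$
Since $\eta^2=o(b)$, the chosen split has $t\le Cb$. By Lemma A.2, it is another corner of the wave.

The left endpoint of the rightmost node thus advances by at most $Cb$ per level. The wave has length $L/(2r)$ and lies in $[L,2L]$, so this node contains $[2L,1]$ for at least $c/b$ levels. This proves (b).

### C.4 Proof of (c)

**Removing the tents.** Let $w_i\in W_1$. As $\eta\to0$, the function $S/\eta$ converges uniformly to a polygon $T$, whose tents have heights $\sqrt{x_j(1-x_j)}$.

In each of the four nodes below, $S$ coincides with $\bar S$ on a fixed length at both ends. Hence $s_L/\eta$ and $s_R/\eta$ converge uniformly in the split, and $G_w/\eta^2$ converges uniformly to the criterion (2) computed for $T$. That criterion is maximized only at vertices, which we compare as $L\to0$.

1. In $[x_i,1]$, a vertex $x_j$ with $j>i$ has limiting value $(\sqrt{z_j}-\sqrt{z_i})^2/(z_j-z_i)\le1/4$. The vertex $3L$ has limiting value $z_i/(3-z_i)\ge1/2$. The vertices of the second tent have value $O(L)$. The maximizer is $3L$.
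2. In $[3L,1]$, the vertex $1/2+x_j$ has value $L(4z_j+o(1))$, and the two base points have value $0$. The maximizer is the apex $1/2+2L$.
3. In $[3L,1/2+2L]$, the vertex $1/2$ has limiting value $1$, and the others at most $1/4$. The maximizer is $1/2$.
4. In $[1/2+2L,1]$, the only vertex is $1/2+3L$.

Fix $L$ small enough for these comparisons, and let $\eta\to0$. On each side of each maximizer, $S$ is linear over a fixed length. By Lemma A.2, the actual splits equal these maximizers once $\eta$ is small. So $[3L,1/2]$ and $[1/2+3L,1]$ are nodes at depth four. They are translates of each other, and we treat the first.

**Balanced splits.** Call $[5L,1/2-2L]$ the *core*. Consider a node inside $[3L,1/2]$ that meets the core and has length $\ell\ge30h$. At least a third of it lies in the body. It therefore contains a group of level $j+1$ for some $j\ge0$ with $5^jh\ge\ell/150$.

This group contains two groups of level $j$ with increments $3^j\delta h$ and $-3^j\delta h$. Subtracting the chord changes both increments by the same amount, so $\max|F|\ge3^j\delta h/2$. Since $3^jh=h^{1-\alpha}(5^jh)^\alpha$, equation (2) gives
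$$\max G\ge ch^{2-2\alpha}\ell^{2\alpha-1}.$$

At distance $t\le\ell/2$ from an end of the node, (3) gives
$$|F|\le Ch^{1-\alpha}\big(t^\alpha+t\ell^{\alpha-1}\big)\le2Ch^{1-\alpha}t^\alpha,$$
and hence $G\le C'h^{2-2\alpha}t^{2\alpha-1}$. As $2\alpha-1>0$, Lemma A.1 forces the chosen split to have $t\ge c\ell$.

Both children thus have length at most $(1-c)\ell$. Within $C\log(1/h)$ levels, every node that meets a core has length less than $30h$.

**Final levels.** Such a node lies in a body and meets at most $31$ blocks. On each block $\mu_\eta$ is monotone, so its total variation on the node is at most $62$. By Lemma A.3 with $f=\mu_\eta$, a number of further levels independent of $\eta$ brings the mean squared error on the node below $L$. The complement of the two cores has length $14L$. The total error is then at most $15L$, and further splits cannot increase it. ∎

## D Proofs of the Main Theorems

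We use two observations.

**Law of the score.** In case (b) of Proposition C.1, the law of $\hat m(X)$ is within Wasserstein distance $O(L)$ of the point mass $\delta_p$. In case (c), it is within $O(\sqrt L)$ of $\nu$, because the bodies have total length $1-10L$. The constants here are absolute.

**Restoring the exact profile.** Outside the bodies, divide each step of $\mu_\eta$ into $M$ equal intervals. Replace each interval by a $+$ block and a $-$ block, in the proportions that preserve its mean. The path moves by at most $1/M$. Each half of $[0,1]$ is now made of blocks and still has mean $p$, so the two signs occupy equal lengths in it. Each half therefore has profile exactly $\nu$.

### D.1 Proof of Theorem 5.1

Let $\nu_\theta=\theta\nu+(1-\theta)\delta_p$. The map $\theta\mapsto A(\nu_\theta)$ is continuous and runs from $p$ to $A(\nu)$. Choose $J\ge2$ and integers $j(w)\in\{0,\dots,J\}$ with
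$$|A(\nu_{j(w)/J})-a(w)|\le\varepsilon/4\qquad\text{for all }w\in W.$$

Place in $[0,1]$ a row of $J$ rescaled copies of the construction, all of equal length and with the same $\eta$. Copy $j$ uses $W_1=\{w:j\le j(w)\}$. Separate the copies by $J-1$ equal intervals of total length $L$. On each separator, let $\mu$ equal $p+\delta$ on the first half and $p-\delta$ on the second.

As $\eta\to0$, the path converges uniformly to a polygon whose $3(J-1)$ corners come from the separators. Consider a node whose endpoints are corners, $0$ or $1$, and which has a corner in its interior. Its limiting maximal gain is positive and is attained only at corners. The gain is continuous in the class masses, so the optimal splits approach corners.

By Proposition C.1(a), the path is linear over a fixed length on each side of every corner. Lemma A.2 then shows that the split is exactly at a corner for small $\eta$. Each such split uses up a corner, so every copy is a node at depth at most $3J$.

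Rescaling an interval does not change the optimal splits, and Proposition C.1 applies inside each copy. For
$$3J+C\log(1/\eta)\le K\le c\eta^{-3/2},\tag{6}$$
the score for weight $w$ has law within $O(\sqrt L)$ of $\nu_{j(w)/J}$. If $L$ was chosen small enough, every such tree has area within $\varepsilon/2$ of $a(w)$.

Take $\eta=e^{-k/(2C)}$. For large $k$, the range (6) contains $[k,e^{k/(2C)}]$.

Apply Lemma A.4 to this law with tolerance $\varepsilon/2$, and let $\tau$ be the smallest value over the finitely many pairs $(K,w)$. Restore the exact profile, treating the separators in the same way, with $M$ so large that the new law is $\tau/2$-close. This proves the population statement. By the Glivenko–Cantelli theorem, the empirical law is $\tau$-close with probability tending to one, which proves the sample statement. ∎

### D.2 Proof of Theorem 6.2

Use one copy of the construction. Choose $L$ and $\eta$ as above, so that the claimed bounds hold for $\mu_\eta$ with $\varepsilon/2$, in both orders of its halves. Let $Z$ be uniform on $[0,1]^d$ and let $e=\mathbf 1\{Z_1\ge1/2\}$. Draw $Y$ with conditional probability $\mu(Z_1)$, where $\mu$ is $\mu_\eta$ with its exact profile restored.

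**Dimension one.** Let $\mathcal P_1$ and $\mathcal P_2$ be the laws of $(X,Y)$ for
$$X=Z_1-e/2+2e\qquad\text{and}\qquad X=Z_1-e/2-2e.$$
The two halves become two clusters, placed in opposite orders. An empty gap does not affect the impurity gains. For large $M$, Lemma A.4 gives the performance bounds for population and sample trees.

Couple the two samples through the same pairs $(Z_i,Y_i)$. Each cluster carries half of the mass of each class. With probability tending to one, it contains more than $B_y$ observations of class $y$, for both classes. The clusters have diameter $1/2$ and are at distance $3/2$, so on this event every listed neighbor lies in the same cluster as its center. Differences within a cluster agree in the two samples. The neighbor lists are then identical, which proves part 1.

**Dimension at least two.** For a large $\Lambda$, start from
$$(Z_1-e/2,\ Z_2+\Lambda e,\ Z_3,\dots,Z_d).$$
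Rotate the first two coordinates by the two angles $\pm\arcsin(2/\Lambda)$. This gives two laws with profile $\nu$. They differ by a rotation whose angle tends to zero as $\Lambda\to\infty$. Their first two coordinates are
$$Z_1-e/2\pm2e+O(1/\Lambda),\qquad Z_2+e\sqrt{\Lambda^2-4}+O(1/\Lambda).$$
Call $\mathcal P_1$ the law with the plus sign and $\mathcal P_2$ the other.

Apply to the second coordinate an increasing map that is a translation near each cluster and replaces $\sqrt{\Lambda^2-4}$ by $4$. This turns CART trees into CART trees with the same areas. For large $\Lambda$ and $M$, the resulting laws are arbitrarily close, in the sense of Lemma A.4, to the laws $\mathcal Q_\pm$ given by
$$X=(Z_1-e/2\pm2e,\ Z_2+4e,\ Z_3,\dots,Z_d),\qquad\mathbb P(Y=1\mid Z)=\mu_\eta(Z_1).$$

It remains to check that population trees for $\mathcal Q_\pm$ have the scores of univariate trees. Consider a node that is, up to a null set, defined by an interval of the first coordinate.

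Splits on coordinates $3,\dots,d$ have zero gain. Along the second coordinate, the class masses of the left child move along at most two segments. These meet at the split between the clusters, which is also available on the first coordinate. By Lemma A.2, every optimal split with positive gain therefore agrees almost surely with a split on the first coordinate. If no split has positive gain, then $\mu_\eta$ is constant on the node, and further splits leave the score unchanged.

Induction on the depth gives the univariate bounds for $\mathcal Q_\pm$. Lemma A.4 and the Glivenko–Cantelli theorem for boxes transfer them to $\mathcal P_1$, $\mathcal P_2$ and their samples. Finally, a rotation preserves all Euclidean distances, which proves part 2. ∎
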